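\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[T1]{fontenc}
\newtheorem{theo}{Theorem}[section]
\newtheorem{lem}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{Rems}[theo]{Remarks}
\newcommand{\on}{{\rm on}}
\newcommand{\off}{{\rm off}}
\newcommand{\CQFD}{\hfill $\square$}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\title{Equivalence and singularity of the intermediate\\ limits of on-off traffic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Under intermediate scaling, the standard heavy-tailed traffic models
with finite variance rates have Poissonian limits whose covariance is
that of fractional Brownian motion of index $H\in(1/2,1)$. We determine
what a single path, observed continuously on a bounded time interval,
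reveals about such a limit. For fixed $H$ the limits are parametrized
by a finite measure on the set of transmission rates. If two nonzero
rate measures have finite absolute moments of order $1/(1-H)$, the two
laws are equivalent when the moments of all integer orders
$0\le j\le 1/(2-2H)$ agree, and singular otherwise. In particular,
fractional Poisson motion and fractional Brownian motion are always
singular. But the normalized difference of two independent fractional
Poisson motions, which has no Gaussian component, is equivalent to
fractional Brownian motion if and only if $H<3/4$. We also prove that
all these processes have the same admissible deterministic shifts as
fractional Brownian motion.
\end{abstract}

\section{Introduction}

The workload of many independent on-off sources, whose periods have a
tail index $\gamma\in(1,2)$, admits three different approximations. By
the work of Taqqu, Willinger and Sherman (1997) \cite{TWS} and of
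Mikosch, Resnick, Rootz\'en and Stegeman (2002) \cite{MRRS}, it
fluctuates like fractional Brownian motion $B_H$, $H=(3-\gamma)/2$,
when the number of sources is large relative to the time scale, and
like a stable L\'evy process when it is small. Dombry and Kaj (2011)
\cite{DK} treated the balanced regime between the two, for on- and
off-periods with different tail indices. Up to scale factors their
limit is the fractional Poisson motion $P_H$, given by
\[
\sigma_\gamma P_H(t)=\int_{\bbR\times(0,\infty)}
\big|[x,x+u]\cap[0,t]\big|\;\widetilde N(dx,du),\qquad
\sigma_\gamma^2=\frac{2}{(\gamma-1)(2-\gamma)(3-\gamma)},
\]
where $\widetilde N$ is a compensated Poisson measure with intensity
$\gamma u^{-\gamma-1}dx\,du$. This process was found by Gaigalas and
Kaj (2003) \cite{GK} for renewal sources. Kaj and Taqqu (2008)
\cite{KT} obtained it for the infinite source Poisson model, along with
the more general intermediate Telecom processes in which each session
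$[x,x+u]$ carries a random rate. Their large deviations are studied in
Lifshits and Nikitin (2021) \cite{LN}.

The processes $P_H$ and $B_H$ are both continuous and have the same
covariance. Moreover, by Gaigalas (2006) \cite{G06}, $c^HP_H(t/c)$
converges weakly to $B_H(t)$ as $c\to\infty$, so the two look more and
more alike under magnification. This suggests the question studied
here. Suppose that one path of the limit is observed, with perfect
resolution, on a bounded time interval. Can one decide whether it comes
from the intermediate regime or from the Gaussian one? More generally,
which parameters of the sources does the path determine?

We show that, under a moment condition on the rates, the path
determines exactly $1+\lfloor1/(\gamma-1)\rfloor$ moments of the rate
measure. Two models which differ in one of these moments have singular
laws, and two models which agree in all of them have equivalent laws.
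For the limit in \cite{DK} this means that the regime can always be
recognized. The answer changes in the case left aside in \cite{DK},
where on- and off-periods have the same tail index. If the two periods
have the same distribution, for instance, the limit is a difference of
two independent fractional Poisson motions. For $H<3/4$ this purely
Poissonian process has exactly the same almost sure properties on
bounded intervals as a fractional Brownian motion.

We know of no earlier result on equivalence of laws for these
processes. It cannot be obtained from a change of measure for the
driving noise, as it is for L\'evy processes (Sato \cite{Sato},
Section 33), because different rate measures give singular noises. The
closest earlier work is of three kinds. Bierm\'e, Demichel and Estrade
(2013) \cite{BDE} compare fractional Poisson and Brownian fields of
index less than $1/2$ through their finite-dimensional distributions
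and discrete variations. Duval (2014) \cite{D14} and Carpentier, Duval
and Mariucci (2021) \cite{CDM} study when a finite sample of
independent increments of a jump process is close to a Gaussian sample
in total variation. The counting of cumulants behind our threshold is
the one that appears there. Our observation, however, is a whole
continuous path, and we assume neither a Gaussian component nor any
regularity of the rate measure, which for on-off sources has only one
or two atoms. Finally, Rosi\'nski (2018) \cite{R18} gives analogues of
the Cameron--Martin formula for Poissonian processes, in which the
translations are random. For the processes considered here we prove a
Cameron--Martin theorem with deterministic translations, and the space
of translations is that of $B_H$.

Section 2 defines the family of limit processes and recalls the results
on the on-off model that we need. Section 3 contains the theorems,
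their consequences for on-off sources and an outline of the method.
The proofs are in Section 4.

\section{The limit processes and background results}

Throughout the paper $1<\gamma<2$ is fixed, and
\[
\beta=\gamma-1,\qquad H=1-\beta/2,\qquad K=\lfloor 1/\beta\rfloor\ge1 .
\]
A point $z=(x,u)$ of $S=\bbR\times(0,\infty)$ is identified with the
interval $[x,x+u]$, of length $|z|=u$, and is called a session. We put
\[
n(dz)=\gamma u^{-\gamma-1}dx\,du,\qquad h_z(t)=|z\cap[0,t]|,
\]
and write $\|\cdot\|_2$ for the norm of the real space $L^2(n)$.

A \emph{rate measure} is a finite nonzero Borel measure $\rho$ on
$\bbR$. Its moments are denoted by $M_j(\rho)=\int r^j\rho(dr)$. Let
$G$ be a Gaussian random measure on $S$ with control measure $n$, and
let $\widetilde N$ be an independent compensated Poisson measure on
$S\times(\bbR\setminus\{0\})$ with intensity $n(dz)\,r^{-2}\rho(dr)$.
For $g\in L^2(n)$ set
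\[
\Lambda_\rho(g)=\rho(\{0\})^{1/2}\int g(z)\,G(dz)
+\int r\,g(z)\,\widetilde N(dz,dr).
\]
This variable is centered with variance $M_0(\rho)\|g\|_2^2$. The
processes that we study are
\[
Y_\rho(t)=\Lambda_\rho\big(z\mapsto h_z(t)\big),\qquad t\ge0 .
\]
They have stationary increments and
${\rm Var}\,Y_\rho(t)=M_0(\rho)\sigma_\gamma^2t^{2H}$. Since $2H>1$ we
may take them continuous. In distribution,
\begin{equation}\label{eq:examples}
Y_{\delta_0}=\sigma_\gamma B_H,\qquad Y_{\delta_1}=\sigma_\gamma P_H,
\qquad c\,Y_\rho(\cdot/c)=Y_{c^\beta\rho},\qquad
c^HY_\rho(\cdot/c)=Y_{\rho_c},
\end{equation}
where $\rho_c$ is the image of $\rho$ under $r\mapsto c^{-\beta/2}r$.
The intermediate Telecom process with a finite variance rate
distribution $F_R$ corresponds to $\rho$ proportional to $r^2F_R(dr)$.
The Cameron--Martin space of $\sigma_\gamma B_H$ on $[0,T]$ is
\[
\cH=\{f_g:\ g\in L^2(n)\},\qquad f_g(t)=\int g(z)h_z(t)\,n(dz),
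\quad 0\le t\le T,
\]
with the Hilbert norm $\|f\|_\cH=\min\{\|g\|_2: f_g=f\}$.

Consider next a stationary on-off source. Its on- and off-periods are
all independent, with tail functions $\bar F_\on,\bar F_\off$ and means
$\mu_\on,\mu_\off$. Put $\mu=\mu_\on+\mu_\off$, and let $p=\mu_\on/\mu$
be the load. Let $W(t)$ be the time spent in the on-state during
$[0,t]$, and let $W_m$ be the sum of $m$ independent copies of $W$.
Given a slowly varying function $L$, the intermediate connection rate
condition is that $m,a\to\infty$ with
\begin{equation}\label{ICR}
mL(a)/a^{\beta}\to\mu\,c^{\beta},\qquad 0<c<\infty. \tag{ICR}
\end{equation}
Below, $\Longrightarrow$ is weak convergence in $C[0,\infty)$.

\begin{theo}[\rm Dombry--Kaj \cite{DK}]\label{theo:DK}
Suppose that $\bar F_\on(x)\sim x^{-\gamma}L(x)$ and that $\bar F_\off$
is regularly varying with index in $(-2,-\gamma)$. Under \eqref{ICR},
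\[
\frac{W_m(at)-mpat}{a}\Longrightarrow Y_\rho(t),\qquad
\rho=c^\beta(1-p)^2\delta_{1-p}.
\]
\end{theo}

For sources with equal tail indices we assume that
\begin{equation}\label{eq:equal}
\begin{gathered}
F_\on\mbox{ and }F_\off\mbox{ have densities},\\
\bar F_\on(x)\sim b_\on x^{-\gamma}L(x),\qquad
\bar F_\off(x)\sim b_\off x^{-\gamma}L(x),\qquad b_\on,b_\off>0.
\end{gathered}
\end{equation}

\begin{theo}[\rm Taqqu--Willinger--Sherman \cite{TWS}]\label{theo:TWS}
Under \eqref{eq:equal},
\[
{\rm Var}\,W(t)\sim\sigma_\gamma^2\,
\frac{b_\on\mu_\off^2+b_\off\mu_\on^2}{\mu^3}\;t^{3-\gamma}L(t),
\qquad t\to\infty .
\]
\end{theo}

\section{Equivalence classes of the intermediate limits}

Fix $0<T<\infty$. Let $Q^\rho$ be the law of $Y_\rho$ on $C[0,T]$ and
let $\|\cdot\|$ be the total variation norm. Equivalence and
singularity of processes always refer to their laws on $C[0,T]$. Our
main result classifies the rate measures which satisfy
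\begin{equation}\label{eq:moment}
\int|r|^{2/\beta}\rho(dr)<\infty .
\end{equation}
Note that $K+1<2/\beta$, because $\beta<1$.

\begin{theo}\label{theo:main}
Let $\rho$ and $\rho'$ be rate measures satisfying \eqref{eq:moment}.
If
\begin{equation}\label{eq:match}
M_j(\rho)=M_j(\rho'),\qquad j=0,1,\dots,K,
\end{equation}
then $Q^\rho$ and $Q^{\rho'}$ are equivalent, and
\begin{equation}\label{eq:TV}
\|Q^{\rho'}-Q^\rho\|\le
C\int\big(|r|^{K+1}+|r|^{2/\beta}\big)\,|\rho'-\rho|(dr),
\end{equation}
where $C$ depends only on $\gamma$, $T$ and $\rho$. If \eqref{eq:match}
fails, then $Q^\rho$ and $Q^{\rho'}$ are singular.
\end{theo}

The second theorem requires no moment condition.

\begin{theo}\label{theo:CM}
Let $\rho$ be a rate measure and $f\in C[0,T]$. Then $Y_\rho+f$ and
$Y_\rho$ are equivalent if $f\in\cH$, and singular if $f\notin\cH$.
\end{theo}

To apply Theorem \ref{theo:main} to sources with equal tail indices we
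need their limit. This case is covered neither by \cite{DK} nor by its
extension to regenerative inputs in Leipus, Pilipauskait\.e and
Surgailis (2021) \cite{LPS}, so we include a proof.

\begin{prop}\label{prop:equal}
Under \eqref{eq:equal} and \eqref{ICR},
\[
\frac{W_m(at)-mpat}{a}\Longrightarrow Y_\rho(t),\qquad
\rho=c^\beta\big(b_\on(1-p)^2\delta_{1-p}+b_\off\,p^2\delta_{-p}\big).
\]
\end{prop}

The on-off limits in Theorem \ref{theo:DK} and Proposition
\ref{prop:equal} thus have rate measures
\[
\rho=v\big(w\,\delta_{1-p}+(1-w)\,\delta_{-p}\big),\qquad
v>0,\quad 0<w\le1,\quad 0<p<1 .
\]
Here $w$ is the share of the variance which is due to long on-periods.

\begin{cor}\label{cor:onoff}
\begin{itemize}
\item[(i)] The processes $B_H$ and $c^HP_H(\cdot/c)$, $0<c<\infty$, are
pairwise singular.
\item[(ii)] If $P_H'$ is an independent copy of $P_H$, then
$(P_H-P_H')/\sqrt2$ and $B_H$ are equivalent for $H<3/4$ and singular
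for $H\ge3/4$. The limit in Proposition \ref{prop:equal} is equivalent
to a multiple of $B_H$ if and only if $\gamma>3/2$ and
$b_\on\mu_\off^3=b_\off\mu_\on^3$.
\item[(iii)] Two on-off limits with parameters $(v,w,p)$ and
$(v',w',p')$ are equivalent if and only if $v'=v$, $w'-p'=w-p$, and in
addition
\[
w'\in\{w,1-w\}\ \mbox{ when }\ 4/3<\gamma\le3/2,\qquad
w'=w\ \mbox{ when }\ \gamma\le4/3 .
\]
\end{itemize}
\end{cor}

\paragraph{\bf Proof.}
By \eqref{eq:examples}, the processes in (i) correspond to distinct
Dirac measures, which have distinct first moments. For (ii), a rate
measure not concentrated at $0$ has $M_2>0$. It therefore shares its
moments up to order $K$ with a multiple of $\delta_0$ exactly when
$K=1$ and $M_1=0$, and $K=1$ means $H<3/4$. For (iii), $\rho/v$ has
mean $w-p$, variance $w(1-w)$ and third central moment $w(1-w)(1-2w)$.
Moreover $K=2$ for $4/3<\gamma\le3/2$, and $K\ge3$ for $\gamma\le4/3$.
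\CQFD

\begin{Rems}\label{rems}
{\rm (a) The load $p$ is removed from the workload by the centering.
By (iii), the fluctuations on an arbitrarily short interval nevertheless
determine it when $\gamma\le4/3$. They leave at most two possible values
when $4/3<\gamma\le3/2$, and a continuum of values when $\gamma>3/2$.

(b) Let $\rho\ne\delta_0$ be a probability measure satisfying
\eqref{eq:moment}. If $H<3/4$ and $M_1(\rho)=0$, then \eqref{eq:TV},
applied to $\delta_0$ and $\rho_c$, shows that $c^HY_\rho(\cdot/c)$
converges to $\sigma_\gamma B_H$ in total variation on $C[0,T]$, at
rate $O(c^{-\beta})$ as $c\to\infty$. In all other cases the two laws
are singular for every $c$.

(c) The exponent in \eqref{eq:moment} cannot be lowered. If
$\rho(|r|>R)\sim R^{-s}$ with $K<s<2/\beta$, then $Q^\rho$ is not
equivalent to $Q^{\rho'}$ for any compactly supported $\rho'$, although
some such $\rho'$ satisfy \eqref{eq:match}. This is proved after the
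proof of Lemma \ref{lem:sing}. We do not classify the rate measures
which violate \eqref{eq:moment}.}
\end{Rems}

\paragraph{\bf Heuristics of the proof of Theorem \ref{theo:main}}

A time block of length $2^{-k}$ meets about $2^{k\beta}$ sessions of
comparable length. A change of $M_j(\rho)$ moves the standardized
cumulant of order $j+2$ of their contribution by about $2^{-kj\beta/2}$.
There are $2^k$ blocks. If squared distances add up over blocks and
scales, as they do in Kakutani's theorem, the change is invisible
precisely when
\[
\sum_k2^k\,2^{-kj\beta}<\infty,\qquad\mbox{that is,}\quad j\beta>1 .
\]

For this count to be valid, each session must be blurred by the shorter
ones, so that only cumulants can be seen. The main step is therefore to
show that the law of the sessions inside an interval $I$ is
differentiable, in total variation, in the direction $h_I$. We write
$h_I$ as a mixture of the $h_z$ over shorter sessions $z\subset I$. A
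Poisson integration by parts then expresses the derivative along $h_I$
as a term of order $|I|^{\beta/2}$ plus second derivatives along these
$h_z$. By infinite divisibility, a second derivative is bounded by the
square of a first derivative. This gives a quadratic recursion over
scales, which closes. Once differentiability is known, we replace
$\rho$ by $\rho'$ one scale at a time, as in Lindeberg's method.

\section{Proof of the results}

By the third identity in \eqref{eq:examples} we may take $T=1$ in the
two theorems. Let $E=C[0,1]$. We regard $h_z$ as an element of $E$, so
that $h_z$ depends only on $z\cap[0,1]$.

We compute with Fourier transforms, using the Bochner--Eberlein norm.
For a function $\varphi:E^*\to\mathbb C$ and a trigonometric polynomial
$F=\sum_\nu c_\nu e^{i\ell_\nu}$ on $E$, put
\[
\langle\varphi,F\rangle=\sum_\nu c_\nu\varphi(\ell_\nu),\qquad
\|\varphi\|=\sup\big\{|\langle\varphi,F\rangle|:\ \sup_E|F|\le1\big\}
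\in[0,\infty].
\]
If $\varphi$ is the Fourier transform of a finite signed measure
$\omega$, then $\|\varphi\|=\|\omega\|$. It follows from the definition
that $\|\varphi\psi\|\le\|\varphi\|\,\|\psi\|$, that the norm is lower
semicontinuous under pointwise convergence, and that the triangle
inequality holds for integrals defined pointwise in $\ell$.

For $f\in E$ let $D_f(\ell)=i\ell(f)$, and write $D_z=D_{h_z}$. Then
$e^{D_f}$ is the transform of $\delta_f$ and has norm one. For $N\ge0$
define
\begin{equation}\label{eq:taylor}
e_N(r,y)=\sum_{j\ge N}\frac{r^jy^{j+2}}{(j+2)!}
=r^Ny^{N+2}\int_0^1\frac{(1-s)^{N+1}}{(N+1)!}\,e^{sry}\,ds .
\end{equation}
The integral form shows that, for every $\varphi$,
\begin{equation}\label{eq:rem}
\|e_N(r,D_f)\varphi\|\le\frac{|r|^N}{(N+2)!}\,\|D_f^{N+2}\varphi\| .
\end{equation}
For a Borel set $A\subset S$, let $Q_A^\rho$ be the law of the
contribution to $Y_\rho$ of the sessions in $A$. Its transform is
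\[
\Phi_A^\rho=\exp\int_A\int e_0(r,D_z)\,\rho(dr)\,n(dz).
\]
This expression is multiplicative in $\rho$ and over disjoint sets $A$.
Hence $\|\varphi\,\Phi_A^\rho\|$ can only decrease when $A$ or $\rho$
increases, a fact that we use without further comment.

For a compact interval $I$ let
\[
S(I)=\{z\in S:\ z\subset I,\ |z|\le|I|/4\},
\]
and abbreviate $Q_I^\rho=Q^\rho_{S(I)}$, $\Phi_I^\rho=\Phi^\rho_{S(I)}$.
The set $S(I)$ increases with $I$, and intervals with disjoint interiors
give disjoint sets. Finally, put $A_{-1}=S$,
$A_k=\{z:|z|\le2^{-k}\}$ for $k\ge0$, and
\[
S_k=\{z\in A_k\setminus A_{k+1}:\ z\cap[0,1]\neq\emptyset\},
\qquad\mbox{so that}\quad n(S_k)\le C2^{k(1+\beta)},\quad k\ge-1 .
\]

The theorems are derived from four lemmas. In the first three, $\rho$
is an arbitrary rate measure. Constants may depend on $\gamma$, $\rho$
and the exponents $j,q,\eta,N$.

\begin{lem}\label{lem:smooth}
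There are $c_0,C_0>0$ such that, for all $\lambda>0$ and all intervals
$I$ with $|I|^\beta\le c_0\lambda$,
\[
\|D_I\Phi_I^{\lambda\rho}\|\le C_0\,(|I|^\beta/\lambda)^{1/2}.
\]
\end{lem}

\begin{lem}\label{lem:score}
Let $j\ge1$ be an integer, $1<q<2$ and $\eta>0$.
\begin{itemize}
\item[(a)] If $|I|\le1$, then $D_I^j\Phi_I^\rho$ is the transform of a
measure $V\cdot Q_I^\rho$, where $V$ is real and
$\|V\|_{L^q(Q_I^\rho)}\le C|I|^{j\beta/2}$.
\item[(b)] For all $k\ge0$ and $g\in L^2(n)$,
\[
\Big\|\Phi^\rho_{A_{k+1}}\int_{S_k}g(z)D_z^j\,n(dz)\Big\|
\le C\,2^{-k((j-1)\beta/2-\eta)}\,\|g\|_2 .
\]
\end{itemize}
\end{lem}

\begin{lem}\label{lem:shift}
Let $k\ge0$. For every $f\in\cH$, the measures $\delta_f*Q^\rho_{A_k}$
and $Q^\rho_{A_k}$ are equivalent. Moreover,
$Q^\rho_{S\setminus A_k}(\cH)=1$.
\end{lem}

\begin{lem}\label{lem:sing}
If $\rho$ and $\rho'$ are compactly supported rate measures for which
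\eqref{eq:match} fails, then $Q^\rho$ and $Q^{\rho'}$ are singular.
\end{lem}

Lemma \ref{lem:score}(a) with $I=z\cap[0,1]$, together with
\eqref{eq:rem}, gives
\begin{equation}\label{eq:remk}
\|e_N(r,D_z)\,\Phi^\rho_{A_{k+1}}\|\le C|r|^N2^{-k(N+2)\beta/2},
\qquad z\in S_k,\quad k\ge-1 .
\end{equation}

\paragraph{\bf Proof of Theorem \ref{theo:main}.}
Assume \eqref{eq:match}, and introduce the hybrid laws
\[
R_k=Q^\rho_{A_k}*Q^{\rho'}_{S\setminus A_k},\qquad k\ge-1 .
\]
Then $R_{-1}=Q^\rho$, and the transforms $\widehat R_k$ converge
pointwise to $\Phi_S^{\rho'}$. For $k\ge0$, Lemma \ref{lem:shift} shows
that both $R_k$ and $Q^\rho$ are mixtures of measures equivalent to
$Q^\rho_{A_k}$. Thus every $R_k$ is equivalent to $Q^\rho$.

By \eqref{eq:match},
\[
\Delta_k:=\int\!\!\int_{S_k}e_0(r,D_z)\,n(dz)\,(\rho'-\rho)(dr)
=\int\!\!\int_{S_k}e_{K+1}(r,D_z)\,n(dz)\,(\rho'-\rho)(dr),
\]
and we have
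\[
\widehat R_{k+1}-\widehat R_k=\Delta_k\,\Phi^\rho_{A_{k+1}}\,
\Phi^{\rho'}_{S\setminus A_k}\int_0^1\Phi_{S_k}^{s\rho'+(1-s)\rho}\,ds .
\]
Consequently
\[
\|R_{k+1}-R_k\|\le\|\Delta_k\Phi^\rho_{A_{k+1}}\|
\le\int\Theta_k(r)\,|\rho'-\rho|(dr),
\]
where
\[
\Theta_k(r)=\Big\|\Phi^\rho_{A_{k+1}}\int_{S_k}e_{K+1}(r,D_z)\,n(dz)\Big\|.
\]
Put $r_k=2^{k\beta/2}$, so that $2^k=r_k^{2/\beta}$. By
\eqref{eq:remk},
\begin{equation}\label{eq:crude}
\Theta_k(r)\le C\,r_k^{2/\beta}(|r|/r_k)^{K+1},\qquad k\ge-1 .
\end{equation}
For $k\ge0$ there is a second bound. Let $N=\lfloor2/\beta\rfloor+1$
and write
\[
e_{K+1}(r,D_z)=\sum_{K<j<N}\frac{r^jD_z^{j+2}}{(j+2)!}+e_N(r,D_z).
\]
Apply Lemma \ref{lem:score}(b) with $g=1_{S_k}$ to the terms of the sum,
and \eqref{eq:remk} to the remainder. This gives
\begin{equation}\label{eq:fine}
\Theta_k(r)\le C\sum_{K<j<N}|r|^j\,2^{-k((j\beta-1)/2-\eta)}
+C\,r_k^{2/\beta}(|r|/r_k)^N .
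\end{equation}
Since $(K+1)\beta>1$, we can choose $0<\eta<((K+1)\beta-1)/2$. We use
\eqref{eq:crude} if $k=-1$ or $r_k<|r|$, and \eqref{eq:fine} otherwise.
As $K+1<2/\beta<N$ and $N-1\le2/\beta$, summing the geometric series
yields
\[
\sum_{k\ge-1}\Theta_k(r)\le C\big(|r|^{K+1}+|r|^{2/\beta}\big).
\]
Hence $R_k$ converges in total variation, necessarily to $Q^{\rho'}$,
and \eqref{eq:TV} holds. Since $R_k\ll Q^\rho$ for all $k$, we get
$Q^{\rho'}\ll Q^\rho$. Exchanging $\rho$ and $\rho'$ proves the
equivalence.

Suppose now that \eqref{eq:match} fails. The mean of an integrable
random vector in $\bbR^K$ lies in the convex hull of any set which
carries its law. Applied to the curve $(r,\dots,r^K)$, this provides
finitely supported rate measures with the same moments of orders
$0,\dots,K$ as $\rho$ and $\rho'$, respectively. By the first part of
the proof, their laws are equivalent to $Q^\rho$ and to $Q^{\rho'}$. By
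Lemma \ref{lem:sing}, they are singular to each other. \CQFD

\paragraph{\bf Proof of Theorem \ref{theo:CM}.}
For $f\in\cH$, convolve the two measures in Lemma \ref{lem:shift} with
$Q^\rho_{S\setminus A_k}$. Let $f\notin\cH$. There is no constant $C$
such that $|\ell(f)|\le C\|z\mapsto\ell(h_z)\|_2$ for all $\ell\in E^*$,
since the Riesz theorem would otherwise give $f=f_g$. We can therefore
choose $\ell_k$ with $\ell_k(f)=1$ and
$\bbE[\ell_k(Y_\rho)^2]\le2^{-k}$. Almost surely,
$\ell_k(Y_\rho)\to0$ and $\ell_k(Y_\rho+f)\to1$. \CQFD

\paragraph{\bf Proof of Lemma \ref{lem:smooth}.}
\emph{Step 1: an interval as a mixture of shorter ones.} We construct,
for each $I$, a function $g_I\ge0$ which vanishes unless $z\subset I$
and $|z|^\beta\le|I|^\beta/4$, and which satisfies
\begin{equation}\label{eq:kernel}
f_{g_I}=h_I,\qquad\|g_I\|_2=\kappa_1|I|^{\beta/2},\qquad
\int g_I(z)|z|^\beta\,n(dz)=\kappa_2|I|^\beta ,
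\end{equation}
with finite constants $\kappa_1,\kappa_2$. In particular $g_I$ vanishes
outside $S(I)$.

Take first $I=[0,1]$. Let $\tau(s)=1/(1+e^{-s})$ and
$\theta=4^{-1/\beta}$, and consider the sessions
$z=[\tau(s),\tau(s+y)]$ with $s\in\bbR$ and $\theta\le y\le2\theta$.
They have length at most $\theta$. Give them the measure
$\chi(dz)=\frac{2}{3\theta^2}\,ds\,dy$. The sessions containing a given
point of $(0,1)$ have $\chi$-measure
$\frac{2}{3\theta^2}\int_\theta^{2\theta}y\,dy=1$, so
$\int h_z\,\chi(dz)=h_I$. In these coordinates $|z|\asymp e^{-|s|}$ and
\[
n(dz)=\gamma|z|^{-2-\beta}\tau'(s)\tau'(s+y)\,ds\,dy
\asymp e^{\beta|s|}\,ds\,dy .
\]
Thus $g_I=d\chi/dn\asymp e^{-\beta|s|}$, and both
$\|g_I\|_2^2=\int g_I\,d\chi$ and $\int|z|^\beta d\chi$ are finite. For
general $I$, transport $\chi$ by the increasing affine map from $[0,1]$
onto $I$. This multiplies the density with respect to $n$ by
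$|I|^\beta$, and \eqref{eq:kernel} follows.

\smallskip\noindent
\emph{Step 2: integration by parts.} Let $g\in L^2(n)$ vanish outside
$A$, and let $Z$ be the contribution of $A$ to $Y_\rho$. Differentiate
$\bbE\exp(i\ell(Z)+is\Lambda_\rho(g))$ at $s=0$, using
$\partial_ye_0(r,y)=y+re_0(r,y)$. This shows that the function
$\ell\mapsto\bbE[\Lambda_\rho(g)e^{i\ell(Z)}]$ equals
\[
M_0(\rho)\,(D_{f_g}+\Xi_g)\,\Phi_A^\rho,\qquad
\Xi_g=\int\!\!\int g(z)\,r\,e_0(r,D_z)\,\frac{\rho(dr)}{M_0(\rho)}\,n(dz).
\]
The differentiation is justified by $|\partial_ye_0(r,y)|\le|y|$ for
imaginary $y$. The norm of this function is at most
$\bbE|\Lambda_\rho(g)|$, and so
\begin{equation}\label{eq:ibp}
\|(D_{f_g}+\Xi_g)\,\Phi_A^\rho\|\le M_0(\rho)^{-1/2}\|g\|_2 .
\end{equation}
Note that $\Xi_g$ is unchanged when $\rho$ is multiplied by a constant,
and that $\Xi_g=0$ for $\rho=\varepsilon\delta_0$. Hence the Gaussian
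transform $\Gamma_\varepsilon=\Phi_S^{\varepsilon\delta_0}$ satisfies
\begin{equation}\label{eq:gauss}
\|D_I\Gamma_\varepsilon\|\le\kappa_1(|I|^\beta/\varepsilon)^{1/2}.
\end{equation}

\smallskip\noindent
\emph{Step 3: induction.} Every rate measure dominates a positive
multiple of a compactly supported probability measure. It is therefore
enough to prove the lemma when $\rho$ is such a probability measure.
Put $\bar r=\int|r|\,\rho(dr)$ and choose $c_0>0$ with
$8\bar r\kappa_1\kappa_2\sqrt{c_0}\le1$. We prove by induction on
$k\ge0$ that
\begin{equation}\label{eq:ind}
\|D_I\Phi_I^{\lambda\rho}\Gamma_\varepsilon\|
\le2\kappa_1(|I|^\beta/\lambda)^{1/2}
\quad\mbox{whenever}\quad
0<\lambda\le2^k\varepsilon\ \mbox{ and }\ |I|^\beta\le c_0\lambda .
\end{equation}
For $k=0$ this follows from \eqref{eq:gauss}. Assume it for $k$, and let
$\lambda\le2^{k+1}\varepsilon$ and $|I|^\beta\le c_0\lambda$. If
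$g_I(z)>0$, then $z\subset I$ and $|z|^\beta\le c_0\lambda/4$. Since
$\lambda/4\le2^k(\varepsilon/2)$, the induction hypothesis applies to
$(z,\lambda/4,\varepsilon/2)$ and gives
\[
\|D_z^2\,\Phi_I^{\lambda\rho}\Gamma_\varepsilon\|
\le\|D_z\Phi_z^{\lambda\rho/4}\Gamma_{\varepsilon/2}\|^2
\le16\kappa_1^2|z|^\beta/\lambda .
\]
Write $\zeta=(|I|^\beta/\lambda)^{1/2}\le\sqrt{c_0}$. By
\eqref{eq:ibp}, \eqref{eq:rem} and \eqref{eq:kernel},
\begin{align*}
\|D_I\Phi_I^{\lambda\rho}\Gamma_\varepsilon\|
&\le\|(D_I+\Xi_{g_I})\Phi_I^{\lambda\rho}\|
+\|\Xi_{g_I}\Phi_I^{\lambda\rho}\Gamma_\varepsilon\|\\
&\le\kappa_1\zeta+\frac{\bar r}{2}\int g_I(z)\,
\frac{16\kappa_1^2|z|^\beta}{\lambda}\,n(dz)
=\kappa_1\zeta+8\bar r\kappa_1^2\kappa_2\zeta^2\le2\kappa_1\zeta .
\end{align*}
This completes the induction, so the bound in \eqref{eq:ind} holds for
every $\varepsilon>0$. As $\varepsilon\to0$ we have
$\Gamma_\varepsilon\to1$ pointwise, and the lemma follows by lower
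semicontinuity. \CQFD

\paragraph{\bf Proof of Lemma \ref{lem:score}.}
(a) We use a positivity argument which is familiar in the theory of
differentiable measures, see Bogachev \cite{Bog}. Cut $I$ into a fixed
number of equal parts, short enough for Lemma \ref{lem:smooth} to apply
with $\lambda=1/2$. This gives
$\|D_I\Phi_I^{\rho/2}\|\le\zeta:=C|I|^{\beta/2}$, and so
$\|D_I^2\Phi_I^\rho\|\le\zeta^2$. By \eqref{eq:rem},
\[
\|(e^{tD_I}-1-tD_I)\Phi_I^\rho\|\le t^2\zeta^2/2,\qquad t\in\bbR .
\]
Write $Q=Q_I^\rho$. The last bound shows that the real measures
$(\delta_{th_I}*Q-Q)/t$ converge in total variation, as $t\to0$, to a
measure $\omega$ with transform $D_I\Phi_I^\rho$. It also shows that,
for every Borel set $B$ and all $t$,
\[
0\le\delta_{th_I}*Q(B)\le Q(B)+t\,\omega(B)+t^2\zeta^2/2 .
\]
Hence $\omega(B)^2\le2\zeta^2Q(B)$, and in particular $\omega=V\cdot Q$
for some real $V$. Taking $B=\{\pm V>y\}$ gives
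$Q(|V|>y)\le4\zeta^2/y^2$. Therefore $\|V\|_{L^q(Q)}\le C\zeta$, which
is the case $j=1$.

For general $j$, let $V_1$ be the function just obtained for the rate
measure $\rho/j$, and let $Z_1,\dots,Z_j$ be independent with law
$Q_I^{\rho/j}$. The conditional expectation of
$V_1(Z_1)\cdots V_1(Z_j)$ given $Z_1+\dots+Z_j$ has the required
properties.

\smallskip\noindent
(b) Choose $q\in(1,2)$ with $1/q-1/2\le\eta$, and put
$\varepsilon=2^{-k}$. For $-1\le l\le2^k$ let $S_{k,l}$ consist of the
sessions in $S_k$ which start in $[l\varepsilon,(l+1)\varepsilon)$.
These sets partition $S_k$, and $n(S_{k,l})\le C\varepsilon^{-\beta}$.
The sessions of $S_{k,l}$ are contained in
$J_l=[l\varepsilon,(l+2)\varepsilon]$. For $z\in S_{k,l}$ the law
$Q_z^\rho$ is a convolution factor of $Q_{J_l}^\rho$. By (a) and
H\"older's inequality, with $1/q+1/q'=1$,
\[
|\langle D_z^j\Phi^\rho_{J_l},F\rangle|
\le C\varepsilon^{j\beta/2}\|F\|_{L^{q'}(Q^\rho_{J_l})}
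\]
for every trigonometric polynomial $F$. Integrate against $g$ and use
the duality of $L^{q'}$ and $L^q$. We find that
$\Phi^\rho_{J_l}\int_{S_{k,l}}gD_z^j\,dn$ is the transform of a measure
$V_l\cdot Q^\rho_{J_l}$, with $V_l$ real and
\[
\|V_l\|_{L^q}\le C\varepsilon^{j\beta/2}\int_{S_{k,l}}|g|\,dn
\le C\varepsilon^{(j-1)\beta/2}\|g1_{S_{k,l}}\|_2 .
\]
The transform vanishes at $\ell=0$, so $V_l$ has mean zero.

Let $l$ now run over the indices of one parity. The sets $S(J_l)$ are
then disjoint subsets of $A_{k+1}$. If the $Z_l$ are independent with
laws $Q^\rho_{J_l}$, then
\[
\Big(\prod_l\Phi^\rho_{J_l}\Big)\sum_l\int_{S_{k,l}}gD_z^j\,dn
\]
is the transform of the measure
$B\mapsto\bbE[\sum_lV_l(Z_l);\ \sum_lZ_l\in B]$. For independent
centered variables $X_l$, the inequality of von Bahr and Esseen
\cite{vBE} states that $\bbE|\sum X_l|^q\le2\sum\bbE|X_l|^q$. The norm
of the measure is therefore at most
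\[
\bbE\Big|\sum_lV_l(Z_l)\Big|\le\Big(2\sum_l\|V_l\|_{L^q}^q\Big)^{1/q}
\le C\varepsilon^{(j-1)\beta/2}\,\varepsilon^{-(1/q-1/2)}\|g\|_2 ,
\]
where the last step is H\"older's inequality for a sum of
$O(1/\varepsilon)$ terms. Adding the two parities proves (b). \CQFD

\paragraph{\bf Proof of Lemma \ref{lem:shift}.}
By \eqref{eq:kernel}, $\|h_I\|_\cH\le\kappa_1|I|^{\beta/2}$. Hence
$z\mapsto h_z$ is a continuous map into $\cH$, bounded by $\kappa_1$.
On $S\setminus A_k$ it vanishes outside $S_{-1}\cup\dots\cup S_{k-1}$,
a set of finite measure. Its stochastic integral over $S\setminus A_k$
thus converges in $L^2(\Omega;\cH)$, which proves the second assertion.

Equivalence is preserved by convolution, so for the first assertion we
may assume that $\rho$ has compact support. Write $Q=Q^\rho_{A_k}$ and
$\Phi=\Phi^\rho_{A_k}$. Constants may now depend on $k$. The set
\[
\mathcal G=\{f\in E:\ \delta_f*Q\ll Q\}
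\]
is closed under addition. Since $\cH=-\cH$, it suffices to prove
$\cH\subset\mathcal G$.

\smallskip\noindent
\emph{Step 1: $\mathcal G$ contains the linear span of the $h_I$.} We
show that the translates of $Q_I^\rho$ along $h_I$ are analytic. That
analyticity gives quasi-invariance is a known principle, see again
\cite{Bog}. Let
\[
d_j(l)=\frac1{j!}\sup_{|I|\le2^{-l}}\|D_I^j\Phi_I^\rho\|,\qquad j,l\ge0 .
\]
We have $\|D_I^j\Phi_I^\rho\|\le\|D_I\Phi_I^{\rho/j}\|^j$. By Lemma
\ref{lem:smooth} there is thus a constant $c_1>0$ such that
\[
d_j(l)\le1/j!\qquad\mbox{for }\ j\le j_l:=c_12^{l\beta}.
\]
Cutting $I$ into two halves and using the binomial formula gives
\[
d_j(l)\le\sum_{\nu=0}^jd_\nu(l+1)\,d_{j-\nu}(l+1).
\]
Fix $N$. For $l\ge2$ put $t_l=1-1/l$ and
$\Sigma_l=\sum_{j\le N}t_l^jd_j(l)$. Use the first bound for $j\le j_l$
and the second for $j>j_l$. Since $t_l/t_{l+1}=1-l^{-2}$, we obtain
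\[
\Sigma_l\le3+(1-l^{-2})^{j_l}\,\Sigma_{l+1}^2 .
\]
Choose $l_0\ge\max(k,2)$, independent of $N$, such that
$(1-l^{-2})^{j_l}\le1/16$ for $l\ge l_0$. We have $\Sigma_l\le3$ as soon
as $j_l\ge N$. By backward induction, $\Sigma_{l_0}\le4$. Letting
$N\to\infty$, we conclude that
\[
e^{tD_I}\Phi_I^\rho=\sum_{j\ge0}\frac{t^j}{j!}\,D_I^j\Phi_I^\rho
\]
converges in norm for $|t|\le1/2$ and $|I|\le2^{-l_0}$. By Lemma
\ref{lem:score}(a), each term is the transform of a measure absolutely
continuous with respect to $Q_I^\rho$. Thus
$\delta_{th_I}*Q_I^\rho\ll Q_I^\rho$. As $Q_I^\rho$ is a convolution
factor of $Q$, we get $th_I\in\mathcal G$. Finite sums of such elements
exhaust the linear span of all the $h_I$.

\smallskip\noindent
\emph{Step 2: continuity in the norm of $\cH$.} We claim that
\begin{equation}\label{eq:lip}
\|D_{f_g}\Phi\|\le C\|g\|_2,\qquad g\in L^2(n).
\end{equation}
Cutting $z\cap[0,1]$ into $2^k$ equal parts shows that $\|D_z\Phi\|\le C$
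for all $z$. If $g$ vanishes on $A_k$, the claim follows from the
Cauchy--Schwarz inequality on $S_{-1}\cup\dots\cup S_{k-1}$. If $g$
vanishes outside $A_k$, then by \eqref{eq:ibp} we only need to bound
$\|\Xi_g\Phi\|$. Write
\[
r\,e_0(r,D_z)=\sum_{j=0}^{K-1}\frac{r^{j+1}D_z^{j+2}}{(j+2)!}
+r\,e_K(r,D_z),
\]
and split the integral defining $\Xi_g$ over the sets $S_l$, $l\ge k$.
Apply Lemma \ref{lem:score}(b) with $\eta=\beta/4$ to the terms of the
sum. For the last term use \eqref{eq:remk} and
$\int_{S_l}|g|\,dn\le C2^{l(1+\beta)/2}\|g\|_2$. We obtain
\[
\|\Xi_g\Phi\|\le C\|g\|_2\sum_{l\ge k}
\Big(2^{-l\beta/4}+2^{-l((K+1)\beta-1)/2}\Big)\le C\|g\|_2 ,
\]
which proves \eqref{eq:lip}. Since $e^{D_f}-1=D_f\int_0^1e^{sD_f}ds$, it
follows that
\[
\|\delta_f*Q-\delta_{f'}*Q\|\le C\|f-f'\|_\cH,\qquad f,f'\in\cH .
\]
Hence $\mathcal G\cap\cH$ is closed in $\cH$. Finally, the span of the
$h_I$ is dense in $\cH$. Indeed, for continuous compactly supported $g$
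the element $f_g$ is a Bochner integral of the $h_z$, and such $g$ are
dense in $L^2(n)$. With Step 1 this gives $\cH\subset\mathcal G$. \CQFD

\paragraph{\bf Proof of Lemma \ref{lem:sing}.}
Let $j$ be the smallest index with $M_j(\rho)\ne M_j(\rho')$, so that
$j\beta\le1$. For $0<\theta\le1/2$, let $\Psi$ be the continuous
function which vanishes outside $(0,1)$, equals $1$ at $\theta$, and is
affine on $[0,\theta]$ and on $[\theta,1]$. Put
\[
\psi(z)=\Psi(x+u)-\Psi(x),\qquad\vartheta_\nu=\int\psi^\nu\,dn,\quad
\nu\ge2 .
\]
These integrals converge absolutely, since $|\psi|\le C\min(u,1)$ and
$\psi=0$ unless an endpoint of $z$ lies in $[0,1]$. The sessions
$z\subset[0,\theta]$ contribute a positive multiple of $\theta^{-\beta}$
to $\vartheta_{j+2}$. The negative part of $\psi$ is at most
$\min(2u,1)1_{[0,1]}(x)$, uniformly in $\theta$. We may therefore fix
$\theta$ so small that $\vartheta_{j+2}>0$.

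For $k\ge1$ and $0\le l<2^k$ let $\Psi_{k,l}(t)=\Psi(2^kt-l)$, and
define a functional of the path $Y$ by
\[
\xi_{k,l}=2^{-k\beta/2}\int_0^1\Psi_{k,l}'(t)\,dY(t).
\]
This is a linear combination of three values of $Y$. For $Y=Y_\rho$ it
equals $\Lambda_\rho(\phi_{k,l})$, where
\[
\phi_{k,l}(z)=2^{-k\beta/2}\big(\Psi_{k,l}(x+u)-\Psi_{k,l}(x)\big).
\]
We have $|\phi_{k,l}|\le1$ and, by scaling,
$\int\phi_{k,l}^\nu\,dn=2^{-k(\nu-2)\beta/2}\vartheta_\nu$. The joint
cumulant of $\Lambda_\rho(g_1),\dots,\Lambda_\rho(g_\nu)$ is
$M_{\nu-2}(\rho)\int g_1\cdots g_\nu\,dn$ for $\nu\ge2$. In particular
the cumulants of $\xi_{k,l}$ of order less than $j+2$ are the same under
$Q^\rho$ and $Q^{\rho'}$. Hence the statistics
\[
U_k=2^{-k/2}\sum_{l=0}^{2^k-1}\xi_{k,l}^{\,j+2}
\]
satisfy
\begin{equation}\label{eq:gap}
\bbE_\rho U_k-\bbE_{\rho'}U_k
=\big(M_j(\rho)-M_j(\rho')\big)\,\vartheta_{j+2}\,2^{k(1-j\beta)/2}.
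\end{equation}

Under either law, the covariance of $\xi_{k,l}^{\,j+2}$ and
$\xi_{k',l'}^{\,j+2}$ is a finite sum of products of joint cumulants.
These cumulants are uniformly bounded, and each product contains one
that involves both variables. The absolute value of the covariance is
thus at most $C\int|\phi_{k,l}\phi_{k',l'}|\,dn$. For given $z$ and $k$,
at most two of the $\phi_{k,l}(z)$ are nonzero, and none is unless an
endpoint of $z$ lies in $[0,1]$. Moreover
$|\phi_{k,l}(z)|\le C2^{-k\beta/2}\min(2^ku,1)$. For $k\le k'$ this
yields
\begin{align*}
|{\rm Cov}(U_k,U_{k'})|&\le C\,2^{-(k+k')(1+\beta)/2}
\int_0^\infty2^ku\,\min(2^{k'}u,1)\,u^{-2-\beta}\,du\\
&\le C\,2^{-(k'-k)(1-\beta)/2}.
\end{align*}
Therefore $N^{-1}\sum_{k=1}^NU_k$ has variance $O(1/N)$ under both laws.
By \eqref{eq:gap} and $j\beta\le1$, its two means stay a positive
distance apart. Chebyshev's inequality gives
$\|Q^\rho-Q^{\rho'}\|=2$. \CQFD

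\paragraph{\bf Proof of Remark \ref{rems}(c).}
Consider the vector $\xi_k=(\xi_{k,l})_l$ of the preceding proof, with
the maximum norm $|\cdot|_\infty$, and let $R=2^{k\eta}$ with $\eta>0$.
Under $Q^{\rho'}$ the $\xi_{k,l}$ have uniformly bounded moments of each
order, so $Q^{\rho'}(|\xi_k|_\infty>R)\to0$.

Under $Q^\rho$ the vector $\xi_k$ is infinitely divisible. Let $\pi_k$
be the mass which its L\'evy measure gives to $\{|y|_\infty>2R\}$. Count
only the sessions which lie inside a dyadic interval of length $2^{-k}$,
across which the corresponding $\Psi_{k,l}$ increases by at least $1/2$,
and whose rate satisfies $|r|>4R\,2^{k\beta/2}$. This gives
\[
\pi_k\ge C^{-1}\,2^{k(1+\beta)}\,2^{-k(s+2)(\eta+\beta/2)},
\]
which tends to infinity for small $\eta$, because $s\beta<2$. Let
$\xi_k'$ be an independent copy of $\xi_k$. Given that the symmetric
vector $\xi_k-\xi_k'$ has a Poisson summand of norm greater than $2R$,
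the sign symmetry of that summand shows that
$|\xi_k-\xi_k'|_\infty>2R$ with probability at least $1/2$. Thus
$Q^\rho(|\xi_k|_\infty>R)\ge(1-e^{-\pi_k})/4$, and $Q^\rho$ is not
absolutely continuous with respect to $Q^{\rho'}$. \CQFD

\paragraph{\bf Proof of Proposition \ref{prop:equal}.}
Let $X_a(t)=(W(at)-pat)/a$. By Theorem \ref{theo:TWS} and \eqref{ICR},
\begin{equation}\label{eq:var}
m\,\bbE[X_a(t)^2]\to M_0(\rho)\sigma_\gamma^2t^{2H}
={\rm Var}\,Y_\rho(t).
\end{equation}
Tightness follows as in \cite{DK}, Lemma 4.3. That proof uses only
stationarity of the increments, the regular variation of
${\rm Var}\,W(t)$ with index $3-\gamma$, the bound
${\rm Var}\,W(t)\le t^2$, and the relation
$a^2/m\asymp{\rm Var}\,W(a)$.

Fix $t_1,\dots,t_d\in(0,T]$. Let $\mathbf X_a$ and $\mathbf h_z$ be the
vectors of values of $X_a$ and $h_z$ at these times. They are uniformly
bounded. Put $\Pi_a=m\,\bbP(\mathbf X_a\in\cdot)$, and let $\Pi$ be the
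L\'evy measure of $(Y_\rho(t_1),\dots,Y_\rho(t_d))$. For continuous
$\phi\ge0$ with $\phi(0)=0$,
\[
\Pi(\phi)=c^\beta\int\big(b_\on\,\phi((1-p)\mathbf h_z)
+b_\off\,\phi(-p\,\mathbf h_z)\big)\,n(dz).
\]
We claim that $\liminf\Pi_a(\phi)\ge\Pi(\phi)$ for all such $\phi$.

Extend the source to a stationary process on $\bbR$, fix $\delta>0$, and
call a period long if its length exceeds $\delta a$. We keep only the
event that exactly one long period meets $(0,aT)$. By Campbell's
formula, the sessions $z=(x,u)$ such that $az$ is an on-period have mean
measure $(a/\mu)\,dx\,F_\on(a\,du)$. Multiplied by $m$, this converges
vaguely on $S$ to $c^\beta b_\on\,n$. Under the corresponding Palm
distribution, the periods before and after $az$ form two independent
ordinary alternating renewal sequences. If $z$ meets $(0,T)$, the rest
of $(0,aT)$ lies within distance $aT$ of $az$. By the strong law of
large numbers, the following hold uniformly in such $z$: with
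probability tending to one no other long period meets $(0,aT)$, and
$\mathbf X_a-(1-p)\mathbf h_z\to0$ in probability. The same argument
applies to a long off-period, with $b_\off$ and $-p\,\mathbf h_z$. Adding
the two disjoint contributions and letting $\delta\to0$ proves the
claim.

By \eqref{eq:var}, the total mass of $|y|^2\Pi_a(dy)$ converges to that
of $|y|^2\Pi(dy)$. With the claim, this shows that these finite measures
converge weakly. The limit has no atom at $0$, and for each
$\theta\in\bbR^d$ the function
$(e^{i\theta\cdot y}-1-i\theta\cdot y)/|y|^2$ is bounded and continuous
on $\bbR^d\setminus\{0\}$. As $\mathbf X_a$ is centered,
\[
m\,\big(\bbE e^{i\theta\cdot\mathbf X_a}-1\big)\to
\int(e^{i\theta\cdot y}-1-i\theta\cdot y)\,\Pi(dy).
\]
This gives the convergence of the finite-dimensional distributions and
completes the proof. \CQFD

\end{document}
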